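\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{openprob}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ad}{\mathsf{A}}
\newcommand{\Ob}{\mathsf{O}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Mm}{\mathcal{M}}

\title{Tight Competitive Bounds for the Meyerson Sketch\\ under Adaptive Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
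The Meyerson sketch is the standard randomized rule for online facility location with a uniform facility price. Cohen, Gribelyuk, Manurangsi and Stemmer proved that on an adaptively generated stream of aspect ratio $\Delta$, its expected cost is within a factor $O(\log\Delta/\log\log\Delta)$ of the expected cost of an independent replay of the same stream. We show that the replay can be replaced by the \emph{offline optimum}. If the length or the aspect ratio of the stream is at most $N$, then against every adaptive generator the expected cost is at most $(2+o(1))\ln N/\ln\ln N$ times the expected optimum. This is attained by a fixed sequence, so adaptivity does not change even the leading constant of the competitive ratio. The previous bound was a product of two such factors, and determining the true ratio was left open. Our bound extends to semi-metrics and has a high-probability form that holds at all times.

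We also show that the worst-case inflation and deflation of the number of centers, relative to the replay, both equal $(1+o(1))\ln N/\ln\ln N$. The matching attacks inspect the sketch only once. Finally, for streams with a known length bound, padding the sketch with extra facilities makes the gaps in count and total cost constant, while keeping small space and a competitive ratio of optimal order.
\end{abstract}

\section{Introduction}

An instance of \emph{online facility location} (OFL) consists of a price $f>0$ and a stream $x_1,x_2,\dots$ of points in a metric space $(\Mm,d)$. Each point is served on arrival, either by buying a facility (a \emph{center}) at that point or by paying its distance to a center bought earlier. After $t$ steps, an algorithm with $K_t$ centers and routing cost $Q_t$ has paid $C_t=fK_t+Q_t$. The benchmark is the offline optimum of the prefix $P_t=(x_1,\dots,x_t)$,
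\[
\OPT_t=\inf_F\bigl(f|F|+\cost(P_t,F)\bigr),\qquad \cost(P_t,F)=\sum_{s\le t}d(x_s,F),
\]
where $F$ ranges over the finite nonempty subsets of $\Mm$. Throughout, we write
\[
L(N)=\frac{\ln N}{\ln\ln N}\qquad(N\ge16).
\]

\subsection{The Meyerson Sketch on Fixed Streams}

Meyerson's rule \cite{Mey01} keeps a center set $S$ and opens an arriving point $x$ with probability $\min\{1,d(x,S)/f\}$, using a fresh coin. Meyerson proved a competitive ratio of $O(\log n)$ on fixed streams of length $n$. Fotakis \cite{Fot08} improved this to $O(\log n/\log\log n)$, showed that no online algorithm does better, and matched the bound with a deterministic algorithm that stores past demands. Lang's analysis \cite{Lang18} gives the upper bound $(2+o(1))L(n)$ for Meyerson's rule, and allows $n$ to be replaced by $\min\{n,\Delta\}$. Here the \emph{aspect ratio} $\Delta$ is the largest distance divided by the smallest nonzero one.

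The rule is also a basic component of streaming $k$-median and $k$-means algorithms \cite{COP03,BMORST11}. For $k$-means it is run in a \emph{semi-metric}, where the triangle inequality holds up to a constant factor $\alpha$. All our upper bounds allow semi-metrics, and asymptotic notation treats $\alpha$ as fixed.

\subsection{The Meyerson Sketch on Adaptive Streams}

The analyses above start from an optimal solution that is fixed before any coin is tossed. If the generator of the stream sees the open centers, then the optimal solution depends on the coins, and those analyses do not apply.

Cohen, Gribelyuk, Manurangsi and Stemmer \cite{CGMS26} studied this setting by comparing the adaptive run $\Ad$ with an \emph{oblivious replay} $\Ob$, which processes the same realized stream with independent coins. Their main theorem \cite[Theorem~1.2]{CGMS26} bounds both $\E C^\Ad/\E C^\Ob$ and its reciprocal by $\rho_\Lambda=O(\log\Lambda/\log\log\Lambda)$, where $\Lambda\le\Delta$ is the aspect ratio with distances capped at $f$. Its high-probability form has an additive term $\rho_\Lambda f\ln(1/\delta)$. They also give attacks on the line that match $\rho_\Lambda$ up to a constant factor.

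The replay may itself be far from optimal. Their guarantee against the optimum is therefore a product \cite[Corollary~4.5]{CGMS26}:
\begin{equation}\label{eq:old}
\E C^\Ad=O\Bigl(\frac{\log\Lambda}{\log\log\Lambda}\cdot\frac{\log n}{\log\log n}\Bigr)\,\E\,\OPT .
\end{equation}
They observe that very small distances can be neglected, so that in terms of $n$ alone the factor is $O(L(n)^2)$. To our knowledge this is the best previous bound. The known lower bound is $\Omega(L(n))$, and closing the gap is their Open Problem~8.1.

\begin{question}\label{q:main}
Can a generator make the loss from adaptivity and the loss from being online multiply?
\end{question}

\subsection{Overview of the Results}

\subsubsection{Competitive ratio}

The answer to Question~\ref{q:main} is no. The factor that was known to bound the cost against the replay already bounds it against the optimum.

\begin{theorem}[Adaptive competitiveness; informal; see Theorems~\ref{thm:main} and~\ref{thm:fixed}]\label{thm:intro1}
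Consider any semi-metric space, adaptive generator and stopping time $\tau\ge1$. If almost surely the length or the capped aspect ratio of the stream is at most $N$, then
\[
\E C^\Ad_\tau\le(2+o(1))\,L(N)\;\E\,\OPT_\tau .
\]
For each fixed $\gamma>0$ and every $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
\[
C^\Ad_t\le(2+\gamma+o(1))\,L(N)\,\OPT_t+O\bigl(f\ln\tfrac1\delta\bigr)\qquad\text{for all }t\le\tau .
\]
The constant $2$ cannot be lowered, even for fixed streams on the line.
\end{theorem}

In the terminology of Ben-David et al.\ \cite{BBKTW94}, this is a guarantee against an adaptive \emph{offline} adversary. Every run costs at least $\OPT_t$, and the theorem applies to the replay as well. It therefore implies the inflation and deflation cost bounds of \cite{CGMS26}, and it removes the factor $\rho_\Lambda$ from their additive term. The remaining additive term has the optimal order (Remark~\ref{rem:additive}).

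Running the sketch at a slightly reduced internal price lowers the leading constant from $2$ to $1$ (Corollary~\ref{cor:rescale}). No algorithm that opens only at arriving points has a smaller constant, even on fixed streams.

\subsubsection{Sharp adaptivity gaps}

Following \cite{CGMS26}, the \emph{inflation gap} of a quantity is the worst-case ratio of its expectation in the adaptive run to its expectation in the replay. The \emph{deflation gap} is the worst case of the reciprocal. For the center count, the attacks of \cite[Theorems~5.1 and~6.1]{CGMS26} give about $L(\Delta)/25$ and $L(\Delta)/28$, with unoptimized constants. We determine both gaps asymptotically.

\begin{theorem}[Sharp gaps; informal; see Corollary~\ref{cor:replay} and Theorem~\ref{thm:attack}]\label{thm:intro2}
Over streams whose length or aspect ratio is at most $N$, the inflation and deflation gaps of the center count both equal $(1+o(1))L(N)$. The two gaps of the total cost lie between $(1-o(1))L(N)$ and $(2+o(1))L(N)$. The lower bounds are attained on the line, by deterministic generators that read the adaptive center set once and never see the replay.
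\end{theorem}

\subsubsection{A sketch with constant gaps}

Open Problem~8.3 of \cite{CGMS26} asks whether some sketch has competitive ratio $O(L(n))$, adaptivity gaps $o(L(\Delta))$, and space polynomial in $\log n$ and the number of open facilities. Our bounds give a positive answer.

\begin{theorem}[Constant gaps; informal; see Theorem~\ref{thm:padded}]\label{thm:intro3}
For streams with a known length bound $n$, there is an OFL algorithm that is $O(L(n))$-competitive against adaptive generators and whose inflation and deflation gaps, for center count and total cost, are $O(1)$. With probability at least $1-\delta$, for any $\delta\in(0,\frac12]$, it uses $O((k+\ln\frac1\delta)\log n)$ words at all times, where $k$ is its current number of facilities.
\end{theorem}

This algorithm gets its small gaps by buying extra facilities on easy streams. It answers the problem as posed, but it is not cheaper than the Meyerson sketch, and we make no claim about its running time.

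\subsection{Technical Overview}

\paragraph{Upper bound (Theorem~\ref{thm:intro1}).}
Take $f=1$, and let $a_s$ be the opening probability at step $s$. The proof in \cite{CGMS26} classifies a step by comparing $a_s$ with the distance from $x_s$ to the replay's centers. That distance is known before the coin is tossed, so martingale arguments apply. The distance to an optimal solution $F$ is not, because $F$ depends on the future. A union bound over solutions, of the kind used for robust sampling \cite{BY20,BHMSSZ21}, would cost $\ln|\Mm|$ per center of $F$. Even $\ln n$ per center is more than we can afford. We instead classify the steps by a test that does not mention $F$.

\begin{itemize}
\item \textbf{A test that uses only the past.} A step is \emph{crowded} if roughly $1/a_s$ points have already arrived in a ball around $x_s$ of radius much smaller than $a_s$. Otherwise it is \emph{sparse}.
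\item \textbf{Crowded openings.} If $F$ has a center close to a crowded opening, we charge that center. Successive charges to a center have geometrically decreasing scales. If $F$ has no close center, then $F$ pays to route the crowd, and we charge that payment.
\item \textbf{Sparse steps.} Consider the sparse steps of one scale that lie very close to one center of $F$. They all lie in the ball of the last of them. That step is sparse, so their opening probabilities have a small sum.
\item \textbf{One event for all solutions.} The two preceding bounds hold on every sample path and for every $F$. Probability is needed only to compare the number of sparse openings with the sum of their probabilities, and neither quantity involves $F$.
\end{itemize}

The geometric decrease of charges is the key step of \cite[Lemma~4.2]{CGMS26}. Tests that weigh the demand in a small ball against the facility price appear in the radii of Mettu and Plaxton \cite{MP03} and in the opening rule of Fotakis's deterministic algorithm \cite{Fot08}. What is new here is the use of such a test inside the analysis, to separate the coins from a solution chosen in hindsight.

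\paragraph{Attacks (Theorem~\ref{thm:intro2}).}
Suppose that exactly one run has a center at $z$. Batches of points converging geometrically to $z$ make the other run open at every location, while the first run opens almost nothing. This is the extraction step of \cite{CGMS26}, and it resembles the lower bound of \cite{Fot08}. The constant is lost in the openings needed to set up $z$. We observe that each new location is again held by exactly one run, now the other one. A short extraction thus turns one such point into many, and a long extraction at each of them makes the setup cost negligible. The number of short extractions decides whether the result is inflation or deflation.

\paragraph{Roadmap.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the martingale tools. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:padded} treats the padded sketch, and Section~\ref{sec:discussion} lists open problems.

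\section{The Model}\label{sec:model}

We work in the model of \cite{CGMS26}, stated for a general filtration. From now on distances are divided by $f$, so that $f=1$.

\begin{definition}[Semi-metric]
A symmetric function $d:\Mm\times\Mm\to[0,\infty)$ that vanishes exactly on the diagonal is a \emph{semi-metric with parameter $\alpha\ge1$} if $d(x,z)\le\alpha(d(x,y)+d(y,z))$ for all $x,y,z$.
\end{definition}

\noindent\textbf{Generators and runs.}
Fix a filtration $(\Gg_t)_{t\ge0}$. A \emph{generator} is a sequence of random points such that $x_t$ is $\Gg_{t-1}$-measurable. Distances and optimum values are assumed measurable. A \emph{run} is driven by coins $U_t$, uniform on $[0,1)$, where $U_t$ is $\Gg_t$-measurable and independent of $\Gg_{t-1}$. Starting from $S_0=\emptyset$, with $d(x,\emptyset)=\infty$, put
\[
a_t=\min\{1,d(x_t,S_{t-1})\},\qquad o_t=\mathbf 1\{U_t<a_t\},\qquad S_t=\{x_s:s\le t,\ o_s=1\}.
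\]
A step with $o_t=1$ is an \emph{opening}. Note that $a_t$ is $\Gg_{t-1}$-measurable and $\E[o_t\mid\Gg_{t-1}]=a_t$. A step with $a_t=1$ always opens, and a step with $a_t=0$ never does. Hence
\[
K_t=|S_t|=\sum_{s\le t}o_s,\qquad Q_t=\sum_{s\le t}(1-o_s)a_s,\qquad C_t=K_t+Q_t .
\]
Centers are never closed, so $\cost(P_t,S_t)\le Q_t$ and $\OPT_t\le C_t$. Also $\OPT_t$ is nondecreasing, and $1\le\OPT_t\le t$ for $t\ge1$.

\medskip\noindent\textbf{Stopping.}
We evaluate runs at $(\Gg_t)$-stopping times $\tau\ge1$. Values at $\tau=\infty$ are monotone limits. A generator that halts is represented by stopping $\tau$ there and continuing the stream arbitrarily.

\medskip\noindent\textbf{The replay.}
The adaptive run $\Ad$ and the replay $\Ob$ are two runs on the same stream with independent coins. The filtration contains both coin sequences and the generator's private randomness. A generator is \emph{one-sided} if neither its points nor its stopping time depend on the replay's coins; adaptivity gaps are suprema over such generators. Our upper bounds hold for all generators, including the \emph{two-sided} ones that observe both runs.

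\medskip\noindent\textbf{Size parameters.}
Let $d_{\min}$ and $d_{\max}$ be the extreme nonzero distances within $P_t$. Define
\[
\Lambda_t=\frac{\min\{1,d_{\max}\}}{\min\{1,d_{\min}\}},\qquad N_t=\min\Bigl\{\Lambda_t,\ \frac{t}{\OPT_t}\Bigr\},
\]
with $\Lambda_t=1$ if all points of $P_t$ coincide. Then $\Lambda_t$ is at most the aspect ratio of $P_t$, and $1\le N_t\le\min\{t,\Lambda_t\}$. For a number $N$, a generator with stopping time $\tau$ is \emph{$N$-bounded} if almost surely $\min\{t,\Lambda_t\}\le N$ for all finite $t\le\tau$.

\section{Counts, Routing, and Exponential Tails}\label{sec:prelim}

The two lemmas of this section reduce bounds on cost to bounds on the center count. The first is a form of the fair-count identity of \cite[Section~3]{CGMS26}.

\begin{lemma}[Expected routing]\label{lem:fair}
Every run and stopping time satisfy $\E Q_\tau\le\E K_\tau$, and hence $\E C_\tau\le2\,\E K_\tau$. If all distances in the stream are at most $D<1$, then also $\E Q_\tau\ge(1-D)(\E K_\tau-1)$.
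\end{lemma}

\begin{proof}
The event $\{t\le\tau\}$ lies in $\Gg_{t-1}$. Conditioning term by term gives $\E K_\tau=\E\sum_{t\le\tau}a_t$ and $\E Q_\tau=\E\sum_{t\le\tau}a_t(1-a_t)$. This proves the upper bound. For the lower bound, use $a_1=1$ and $a_t\le D$ for $t\ge2$.
\end{proof}

Call a random variable $Z\ge0$ \emph{light} if $\Pr[Z>z]\le e^{-z}$ for all $z\ge0$. A light variable has mean at most $1$, and it exceeds $\ln(1/\delta)$ with probability at most $\delta$.

\begin{fact}[Ville's inequality \cite{Ville39}; see \cite{HRMS20}]\label{fact:ville}
If $(W_t)$ is a nonnegative supermartingale with $W_0=1$, then $\Pr[\sup_tW_t\ge w]\le1/w$ for every $w>0$. In particular, $\ln\sup_{t\ge0}W_t$ is light.
\end{fact}

\begin{lemma}[Routing tail]\label{lem:routing}
For every run and every $\gamma\in(0,1]$ there is a light variable $Y$ such that $Q_t\le(1+\gamma)K_t+\frac2\gamma Y$ for all $t$.
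\end{lemma}

\begin{proof}
Let $\beta=\gamma/(1+\gamma)$ and $W_t=e^{\beta Q_t}(1-\beta)^{K_t}$. For $a\in[0,1]$ we have $e^{\beta a}-1\le\beta a/(1-\beta a)$, so $(1-a)(e^{\beta a}-1)\le\beta a$. Therefore
\[
\E[W_t/W_{t-1}\mid\Gg_{t-1}]=(1-a_t)e^{\beta a_t}+a_t(1-\beta)\le1 .
\]
By Fact~\ref{fact:ville}, $Y=\ln\sup_tW_t$ is light. Taking logarithms gives $\beta Q_t\le K_t\ln(1+\gamma)+Y\le\gamma K_t+Y$. Now divide by $\beta$.
\end{proof}

\section{Guarantees Against the Offline Optimum}\label{sec:upper}

All our upper bounds come from one inequality, which holds for all solutions at once. For an integer $\ell\ge1$ and a real $N\ge1$, let
\[
A_\ell(N)=\frac{\ell+4}{\ell^2}\log_2N+11\ell^2,\qquad B_\ell=34\,\alpha^3\ell^2\,2^\ell .
\]

\begin{theorem}[Simultaneous bicriteria bound]\label{thm:bicriteria}
For every generator and run there is a light variable $Z$ such that, simultaneously for all $t\ge1$, all finite nonempty $F\subseteq\Mm$ and all integers $\ell\ge1$,
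\[
K_t\le A_\ell(N_t)\,|F|+B_\ell\,\cost(P_t,F)+Z .
\]
\end{theorem}

Bounds of this shape were known for a fixed stream and a fixed solution \cite{BMORST11,Lang18}. Here $t$, $F$ and $\ell$ may all be chosen after the whole execution has been seen.

\subsection{The Crowding Lemmas}

This subsection is deterministic. Fix a sample path and an integer $\ell\ge1$, and set
\[
\theta_1=2\alpha\,2^\ell,\qquad\theta_2=2\alpha\theta_1=4\alpha^2\,2^\ell,\qquad\theta_3=3\alpha\theta_2=12\alpha^3\,2^\ell .
\]

\begin{definition}[Crowded and sparse steps]\label{def:crowded}
A \emph{witness} of step $s$ is a step $p\le s$ with $d(x_p,x_s)\le a_s/\theta_2$. Let $m_s$ be the number of witnesses of $s$, including $s$ itself. Step $s$ is \emph{crowded} if $m_sa_s\ge\ell^{-2}$, and \emph{sparse} otherwise.
\end{definition}

Step $1$ is crowded, since $m_1=a_1=1$. The next lemma is the charging step of \cite[Lemma~4.2]{CGMS26}, with an arbitrary point in place of a replay center.

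\begin{lemma}[Shrinking scales]\label{lem:shrink}
For $z\in\Mm$, let $I(z)$ be the set of openings $s$ with $d(x_s,z)\le a_s/\theta_1$. If $s<u$ both lie in $I(z)$, then $a_u\le2^{-\ell}a_s$.
\end{lemma}

\begin{proof}
Since $x_s\in S_{u-1}$,
\[
a_u\le d(x_u,x_s)\le\frac{\alpha(a_u+a_s)}{\theta_1}=\frac{a_u+a_s}{2^{\ell+1}} .
\]
Thus $a_u\le a_s/(2^{\ell+1}-1)\le2^{-\ell}a_s$.
\end{proof}

Now fix $t\ge1$ and a finite nonempty $F\subseteq\Mm$, and consider only steps up to $t$. Write
\[
k=|F|,\qquad e_s=d(x_s,F),\qquad q=\sum_{s\le t}e_s,\qquad\eta=\frac{\OPT_t}{t}>0 .
\]
Call step $s$ \emph{significant} if $s\ge2$ and $a_s>\eta$. At such a step $d(x_s,S_{s-1})$ is a nonzero distance within $P_t$. So $a_s$ lies both in $(\eta,1]$ and in $[\min\{1,d_{\min}\},\min\{1,d_{\max}\}]$, and
\begin{equation}\label{eq:range}
a_s/a_u\le N_t\qquad\text{for all significant steps }s,u .
\end{equation}

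\begin{lemma}[Crowded openings]\label{lem:crowded}
The number of crowded openings up to time $t$ is at most
\[
1+k\Bigl(1+\frac{\log_2N_t}{\ell}\Bigr)+2\ell^2\,(\OPT_t+\theta_2\,q).
\]
\end{lemma}

\begin{proof}
The first term counts step $1$. A significant opening with $e_s\le a_s/\theta_1$ lies in $I(c)$ for some $c\in F$. By Lemma~\ref{lem:shrink} and \eqref{eq:range}, each $I(c)$ contains at most $1+(\log_2N_t)/\ell$ significant steps. This gives the second term.

Let $V$ be the set of remaining crowded openings. Every $s\in V$ has $a_s\le\eta$ or $a_s<\theta_1e_s$. In the second case, each witness $p$ of $s$ satisfies
\[
a_s<\theta_1e_s\le\alpha\theta_1\bigl(d(x_s,x_p)+e_p\bigr)\le\frac{a_s}{2}+\frac{\theta_2e_p}{2},
\]
so $a_s<\theta_2e_p$. In both cases,
\begin{equation}\label{eq:witness}
a_s\le\eta+\theta_2e_p\qquad\text{for every witness }p\text{ of }s\in V.
\end{equation}
Let $V_p$ be the set of $s\in V$ that have $p$ as a witness. Since $\theta_2\ge\theta_1$, we have $V_p\subseteq I(x_p)$. By Lemma~\ref{lem:shrink}, the values $a_s$ drop by a factor of at least $2$ along $V_p$. With \eqref{eq:witness} this gives $\sum_{s\in V_p}a_s\le2(\eta+\theta_2e_p)$. Every step of $V$ is crowded, so
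\[
|V|\le\ell^2\sum_{s\in V}m_sa_s=\ell^2\sum_{p\le t}\sum_{s\in V_p}a_s\le2\ell^2(t\eta+\theta_2q).
\]
Finally, $t\eta=\OPT_t$.
\end{proof}

\begin{lemma}[Sparse mass]\label{lem:sparse}
The sparse steps up to time $t$ satisfy
\[
\sum_{s\le t\ \mathrm{sparse}}a_s\le\frac{2k}{\ell^2}\,(1+\log_2N_t)+\OPT_t+\theta_3\,q .
\]
\end{lemma}

\begin{proof}
The steps with $a_s\le\eta$ or $a_s\le\theta_3e_s$ contribute at most $\OPT_t+\theta_3q$. Every other sparse step is significant and has $e_s<a_s/\theta_3$. By \eqref{eq:range}, the values $a_s$ of these steps are covered by at most $1+\log_2N_t$ disjoint intervals of the form $[v,2v)$. Group the steps by this interval and by their nearest point of $F$, breaking ties arbitrarily. There are at most $k(1+\log_2N_t)$ groups.

Let $u$ be the last step of a group. Every step $s$ of the group has $a_s<2a_u$. The triangle inequality through their common point of $F$ gives
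\[
d(x_s,x_u)\le\alpha(e_s+e_u)\le\frac{\alpha(a_s+a_u)}{\theta_3}\le\frac{3\alpha\,a_u}{\theta_3}=\frac{a_u}{\theta_2}.
\]
So every step of the group is a witness of $u$. The group therefore contributes at most $2a_um_u$, which is less than $2\ell^{-2}$ because $u$ is sparse.
\end{proof}

\subsection{One Event for All Solutions}

\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
Let $h^\ell_s$ indicate that step $s$ is sparse for the parameter $\ell$. It is a function of $x_1,\dots,x_s$ and $a_s$, so it is $\Gg_{s-1}$-measurable. Hence
\[
\E\bigl[e^{h^\ell_so_s}\mid\Gg_{s-1}\bigr]=1+(e-1)h^\ell_sa_s\le e^{2h^\ell_sa_s}.
\]
It follows that $W^\ell_t=\exp\bigl(\sum_{s\le t}h^\ell_s(o_s-2a_s)\bigr)$ is a nonnegative supermartingale starting at $1$. So is the mixture $W_t=\sum_{\ell\ge1}2^{-\ell}W^\ell_t$. By Fact~\ref{fact:ville}, $Z=\ln\sup_tW_t$ is light. Since $W^\ell_t\le2^\ell e^Z$,
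\begin{equation}\label{eq:sparseopen}
\sum_{s\le t}h^\ell_so_s\le2\sum_{s\le t}h^\ell_sa_s+\ell+Z\qquad\text{for all }t\text{ and }\ell .
\end{equation}

Only now choose $t$, $F$ and $\ell$. Bound the crowded openings by Lemma~\ref{lem:crowded}, and the sparse openings by \eqref{eq:sparseopen} and Lemma~\ref{lem:sparse}. Using $\OPT_t\le k+q$ and $k\ge1$, we get
\[
K_t\le\Bigl[\Bigl(\frac1\ell+\frac4{\ell^2}\Bigr)\log_2N_t+2\ell^2+\ell+8\Bigr]k+\bigl[2\ell^2+2\ell^2\theta_2+2+2\theta_3\bigr]q+Z .
\]
The first bracket is at most $A_\ell(N_t)$. The second is at most $(1+8+1+24)\,\alpha^3\ell^22^\ell=B_\ell$.
\end{proof}

\subsection{Competitive and Replay Upper Bounds}

For $N\ge1$, let $\nu=\log_2\max\{N,16\}$ and $\ell=\max\{1,\lfloor\log_2\nu-4\log_2\log_2\nu\rfloor\}$. Define
\[
A(N)=A_\ell(N),\qquad B(N)=B_\ell,\qquad\kappa(N)=A(N)+2B(N)+1 .
\]
For large $N$ we have $\ell=(1-o(1))\log_2\nu$ and $\ell^22^\ell\le\nu/(\log_2\nu)^2$. Therefore
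\begin{equation}\label{eq:asymp}
A(N)=(1+o(1))L(N),\qquad B(N)=O\Bigl(\frac{L(N)}{\ln\ln N}\Bigr),\qquad\kappa(N)=(1+o(1))L(N).
\end{equation}
Each $A_\ell$ is nondecreasing, so Theorem~\ref{thm:bicriteria} gives
\begin{equation}\label{eq:tuned}
K_t\le A(N)\,|F|+B(N)\,\cost(P_t,F)+Z\qquad\text{for all }t\ge1,\text{ all }F\text{ and all }N\ge N_t .
\end{equation}

\begin{theorem}[Adaptive competitiveness]\label{thm:main}
For every semi-metric space, generator and run, the following hold.
\begin{enumerate}
\item[(i)] If the generator with stopping time $\tau$ is $N$-bounded, then
\[
\E K_\tau\le\kappa(N)\,\E\,\OPT_\tau\qquad\text{and}\qquad\E C_\tau\le2\kappa(N)\,\E\,\OPT_\tau .
\]
\item[(ii)] Let $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, for all $t\ge1$ and all $N\ge N_t$,
\[
K_t\le\kappa(N)\,\OPT_t+\ln\tfrac1\delta\qquad\text{and}\qquad C_t\le(2+\gamma)\,\kappa(N)\,\OPT_t+\tfrac5\gamma\ln\tfrac1\delta .
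\]
\end{enumerate}
\end{theorem}

Part (ii) needs no advance bound on the stream, since one may take $N$ to be the realized value $N_t$.

\begin{proof}
Both coefficients in \eqref{eq:tuned} are at most $\kappa(N)-1$. Taking the infimum over $F$ gives
\begin{equation}\label{eq:path}
K_t\le(\kappa(N)-1)\,\OPT_t+Z\qquad\text{whenever }N\ge N_t .
\end{equation}
For (i), apply \eqref{eq:path} at $t=\tau$, passing to the limit if $\tau=\infty$. Take expectations and use $\E Z\le1\le\E\,\OPT_\tau$. The cost bound then follows from Lemma~\ref{lem:fair}.

For (ii), take $Y$ from Lemma~\ref{lem:routing}. With probability at least $1-2\delta$, both $Z$ and $Y$ are at most $\ln(1/\delta)$. On this event \eqref{eq:path} gives the count bound. The cost bound follows from $C_t\le(2+\gamma)K_t+\frac2\gamma Y$ and $2+\gamma+\frac2\gamma\le\frac5\gamma$.
\end{proof}

\begin{corollary}[Inflation and deflation]\label{cor:replay}
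Consider two runs on the same stream, in either order, and mark the second with primes. For every $N$-bounded generator, one-sided or two-sided,
\[
\E K_\tau\le\kappa(N)\,\E K'_\tau\qquad\text{and}\qquad\E C_\tau\le2\kappa(N)\,\E C'_\tau .
\]
For every generator, $\gamma\in(0,1]$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-2\delta$, simultaneously for all $t\ge1$ and $N\ge N_t$:
\[
C_t\le(2+\gamma)\,\kappa(N)\,C'_t+\tfrac5\gamma\ln\tfrac1\delta,\qquad K_t\le\kappa(N)\,K'_t+(2B(N)+1)\ln\tfrac1\delta .
\]
\end{corollary}

\begin{proof}
The cost bounds follow from Theorem~\ref{thm:main} and $\OPT_t\le C'_t$. For the counts, put $F=S'_t$ in \eqref{eq:tuned} to get $K_t\le A(N)K'_t+B(N)Q'_t+Z$. In expectation, use $\E Q'_\tau\le\E K'_\tau$ and $\E Z\le1\le\E K'_\tau$. For the tail bound, use $Q'_t\le2K'_t+2Y'$ from Lemma~\ref{lem:routing}.
\end{proof}

In terms of $\Lambda$, the two expectation bounds have the same leading constants as \cite[Theorem~4.3]{CGMS26} with its threshold optimized. The additive terms are asymptotically smaller than those of \cite{CGMS26}: for fixed $\gamma$, the coefficient of $\ln(1/\delta)$ is $O(1)$ for costs and $o(L(N))$ for counts.

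\begin{remark}[The additive cost term is optimal]\label{rem:additive}
On the line, present $0$ and then $m$ copies of $\frac12$, so that $N_t=1$ throughout. With probability $2^{-m-1}$, the first run rejects every copy while the second opens the first copy. Then $C=1+m/2$ and $\OPT\le C'=2$. Whatever multiplicative factor is allowed as a function of $N_t$, an additive term $\Omega(\ln(1/\delta))$ is therefore needed as $\delta\to0$.
\end{remark}

Rescaling the opening probability is known to improve the constant for random-order streams \cite{KNR23}. It does so here as well.

\begin{corollary}[Leading constant one]\label{cor:rescale}
Let $N\ge16$ and $\beta=\sqrt{\ln\ln N}$. Run the sketch with opening probabilities $\min\{1,\beta\,d(x_t,S_{t-1})\}$, still paying $1$ per center. Against every $N$-bounded generator, its expected cost is at most $(1+o(1))L(N)\,\E\,\OPT_\tau$.
\end{corollary}

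\begin{proof}
This is a run in the semi-metric $\beta d$. As $\beta\ge1$, passing to $\beta d$ does not increase $\Lambda_t$. So \eqref{eq:tuned} gives $K_t\le A(N)|F|+\beta B(N)\cost(P_t,F)+Z$ for $t\le\tau$, with $\cost$ measured in $d$. By Lemma~\ref{lem:fair}, the expected routing cost in $d$ is at most $\E K_\tau/\beta$. The expected total is thus at most $(1+1/\beta)(A(N)+\beta B(N)+1)\,\E\,\OPT_\tau$. Now apply \eqref{eq:asymp}.
\end{proof}

\section{Matching Attacks}\label{sec:lower}

Both theorems of this section concern the real line, and $o(1)$ refers to $N\to\infty$. The first uses a geometric instance in the style of \cite{Fot08}, tuned so that no constant is lost.

\begin{theorem}[A hard fixed stream]\label{thm:fixed}
There is a fixed stream, with length and aspect ratio at most $N$, on which $\OPT\le1+o(1)$ and the sketch has $\E C\ge(2-o(1))L(N)$. On this stream, every algorithm that opens only at arriving points pays at least $(1-o(1))L(N)$.
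\end{theorem}

\begin{theorem}[Sharp inflation and deflation]\label{thm:attack}
There is a deterministic one-sided generator that reads the adaptive center set once, produces a stream of fixed length $n\le N$ and aspect ratio at most $N$, and forces
\[
\E X^\Ad_n\ge(1-o(1))\,L(N)\;\E X^\Ob_n\qquad\text{for each }X\in\{K,Q,C\}.
\]
It also forces $K^\Ad_n\ge(1-o(1))L(N)\,K^\Ob_n$ with probability $1-o(1)$. A second generator with the same restrictions forces the same inequalities with $\Ad$ and $\Ob$ exchanged.
\end{theorem}

We use a large integer $R$ and set $\lambda=\lceil10\ln R\rceil$, so that $e^{-\lambda/2}\le R^{-5}$. We prove the bounds with $R$ in place of $L(N)$, on streams whose length and aspect ratio are at most $R^{(1+o(1))R}$. This suffices: for every fixed $\varepsilon\in(0,1)$, the choice $R=\lfloor(1-\varepsilon)L(N)\rfloor$ gives $R^{(1+o(1))R}\le N$ for all large $N$.

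\subsection{Rounds}

A \emph{round} has a spacing $\rho$ with $1/\rho$ a positive integer, a finite target set $T\subset\rho\mathbb Z$, and integers $b\ge2$ and $J\ge1$. All points presented before the round must lie in $\rho\mathbb Z$. Put $\rho_j=\rho\,b^{-j}$. The round takes the targets $z\in T$ in decreasing order, and for each one does the following:
\[
\text{for }j=1,\dots,J,\quad\text{present }\lambda/\rho_{j-1}\text{ copies of }z+\rho_j .
\]
Let $T'$ be the set of the $J|T|$ new locations. After the round all presented points lie in $\rho_J\mathbb Z$, so another round can follow with spacing $\rho_J$ and targets $T'$. The length of the round is at most $\lambda|T|/\rho_J$.

Consider the moment when $z+\rho_j$ is first presented. Because the targets are taken in decreasing order, no earlier point other than $z$ lies in the open interval $(z-\rho,\,z+\rho_{j-1})$. Hence
\begin{equation}\label{eq:separation}
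\text{every earlier point other than $z$ is at distance at least }\rho_{j-1}/2\text{ from }z+\rho_j .
\end{equation}

Say that a run \emph{owns} a set of locations if it has a center at each of them and the other run has a center at none.

\begin{lemma}[A round reverses ownership]\label{lem:round}
Condition on the history before a round, which determines $T$.
\begin{enumerate}
\item[(i)] A run with a center at every target opens at most $\lambda|T'|/b$ centers during the round, in expectation.
\item[(ii)] A run with no center at any target fails to open a given point of $T'$ with probability at most $R^{-5}$.
\item[(iii)] If one run owns $T$, then after the round the other run owns $T'$, except with probability at most $|T'|(\lambda/b+R^{-5})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), each copy of $z+\rho_j$ opens with probability at most $\rho_j$. The copies of one location therefore contribute at most $\lambda\rho_j/\rho_{j-1}=\lambda/b$.

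For (ii), the target $z$ is not presented during the round, so the run never acquires it. By \eqref{eq:separation}, until $z+\rho_j$ is opened, each of its copies opens with conditional probability at least $\rho_{j-1}/2$. All are rejected with probability at most $(1-\rho_{j-1}/2)^{\lambda/\rho_{j-1}}\le e^{-\lambda/2}$.

Part (iii) follows from (i), (ii), Markov's inequality and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The stream is a single round with $\rho=1/R$, $T=\{0\}$, $b=\lambda^2R$ and $J=R$. The point $0$ is never presented. The length and the aspect ratio are at most $\lambda R(\lambda^2R)^R=R^{(1+o(1))R}$. The solution $F=\{0\}$ costs $1+R\lambda/b=1+1/\lambda$.

Lemma~\ref{lem:round}(ii) gives $\E K\ge R(1-R^{-5})$. All distances are at most $1/R$, so Lemma~\ref{lem:fair} gives $\E Q\ge(1-o(1))R$. Thus $\E C\ge(2-o(1))R$.

Now take any algorithm that opens only at arriving points. At each of the $R$ locations it either opens a center or, by \eqref{eq:separation}, pays at least $\lambda/2\ge1$ in routing.
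\end{proof}

\subsection{The Two Generators}

\noindent\textbf{Parameters.}
Let $M=\lceil\sqrt R\,\rceil$, $\sigma=R^{-4}$, $G=\lambda R^4$ and $\rho=\sigma/G=1/(\lambda R^8)$.

\medskip\noindent\textbf{The seed.}
Present $0$, followed by the $G$ points $\sigma+i\rho$ for $0\le i<G$. Read the adaptive center set. Let $u$ be its smallest positive element, or $u=\sigma$ if there is none. This is the only observation the generator makes. Evenly spaced attempts are used for the same purpose in \cite[Section~5]{CGMS26}.

\medskip\noindent\textbf{The rounds.}
The first round has spacing $\rho$ and target set $\{u\}$. Each later round takes the final spacing and the new locations of the round before it. The parameters $(b,J)$ are as follows.
\begin{center}
\begin{tabular}{lll}
 & short rounds & long round\\ \hline
inflation & $(R^5,M)$ & $(\lambda^2R,\,R)$\\
deflation & $(R^5,1)$, then $(R^5,M)$ & $(\lambda^2R,\,R)$
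\end{tabular}
\end{center}
In both cases the long round has $M$ targets and $MR$ new locations. The generator stops when it ends.

\subsection{Analysis}

Let the \emph{favored} run be the replay for the inflation generator, and the adaptive run for the deflation generator.

\begin{claim}[Setup]\label{clm:setup}
Except with probability $O(R^{-4})$, the favored run owns the targets of the long round when that round begins.
\end{claim}

\begin{proof}
Until the adaptive run opens a positive point of the seed phase, each such point opens with probability at least $\sigma$. So it opens none with probability at most $(1-\sigma)^G\le e^{-\lambda}$.

The seed phase is a fixed sequence, so the replay's behavior on it is independent of $u$. The replay has a center at $0$, and hence opens each positive seed point with probability at most $2\sigma$. Thus the adaptive run owns $\{u\}$ except with probability $e^{-\lambda}+2\sigma=O(R^{-4})$.

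By Lemma~\ref{lem:round}(iii), each short round passes ownership to the other run. The total failure probability of the short rounds is at most $(M+1)(\lambda+1)R^{-5}=O(R^{-4})$. After one short round the owner is the replay, and after two it is the adaptive run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
\emph{The favored run.} The point $0$ and the short rounds provide at most $M+2$ locations. So the favored run has at most $M+2+\xi$ centers, where $\xi$ counts its openings at positive seed points and in the long round. By Lemma~\ref{lem:round}(i) and Claim~\ref{clm:setup},
\[
\E\xi\le2\sigma G+\frac{\lambda\cdot MR}{\lambda^2R}+MR\cdot O(R^{-4})=2\lambda+\frac M\lambda+o(1)=o(M).
\]

\emph{The other run.} Let $\xi'$ be the number of locations of the long round that it fails to open. It has at least $MR-\xi'$ centers. By Lemma~\ref{lem:round}(ii) and Claim~\ref{clm:setup}, $\E\xi'\le MR\cdot O(R^{-4})=o(1)$.

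\emph{Ratios.} The expected counts are thus at most $(1+o(1))M$ for the favored run and at least $(1-o(1))MR$ for the other. By Markov's inequality for $\xi$ and $\xi'$, the realized counts satisfy bounds of the same form with probability $1-o(1)$.

Each new location lies between its target and the next point of the current lattice, so the whole stream lies in $[0,2\sigma)$. By Lemma~\ref{lem:fair} with $D=2\sigma$, the expected routing costs are at most $(1+o(1))M$ and at least $(1-o(1))MR$, respectively. So the ratio of expectations is at least $(1-o(1))R$ for each of $K$, $Q$ and $C$.

\emph{Resources.} The final spacing $\rho_*$ satisfies
\[
1/\rho_*\le\lambda R^8\cdot R^{5(M+1)}\cdot(\lambda^2R)^R=R^{(1+o(1))R}.
\]
The aspect ratio is at most $1/\rho_*$. The length does not depend on $u$ and is at most $1+G+3\lambda M/\rho_*$.
\end{proof}

Together with Corollary~\ref{cor:replay} and \eqref{eq:asymp}, this proves Theorem~\ref{thm:intro2}.

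\section{A Sketch with Constant Adaptivity Gaps}\label{sec:padded}

The gaps above arise because one run can be nearly optimal while the other attains the worst-case ratio. We rule out the first possibility by estimating $\OPT_t$ and buying facilities up to the worst-case level.

\subsection{The Padded Sketch}

Let $n\ge16$ be a known bound on the length. Put $L=L(n)$ and $g=1/\log_2n$, so that $1\le L\le1/g$. The algorithm simulates two Meyerson sketches with independent coins.

The \emph{main} copy has price $1$, and we write $S_t,K_t,Q_t$ for its quantities. The \emph{auxiliary} copy has price $g$, centers $\widehat S_t$, count $\widehat K_t$ and routing cost $\widehat Q_t$. Let $\hat x_s$ be the auxiliary center that served $x_s$, so that $\widehat Q_t=\sum_{s\le t}d(x_s,\hat x_s)$. As usual in streaming clustering \cite{COP03}, we store with each auxiliary center the number of points it served. These weights and $\widehat Q_t$ determine the estimate
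\[
H_t=\alpha\Bigl(\widehat Q_t+\min_{\emptyset\ne F\subseteq\widehat S_t}\Bigl(|F|+\sum_{s\le t}d(\hat x_s,F)\Bigr)\Bigr).
\]
Enumerating the sets $F$ takes $O(\widehat K_t)$ words of space. A word holds a point, a cost value or an $O(\log n)$-bit integer.

The algorithm's actual facilities form a set $S^+_t$, and its quantities are $K^+_t,Q^+_t,C^+_t$. When $x_t$ arrives, it first updates both copies. It then adds $x_t$ to $S^+$, if it is not there already, whenever
\[
\text{the main copy has just opened }x_t,\qquad\text{or}\qquad K^+_{t-1}<L\,H_t .
\]
We call the second condition the \emph{padding test}. Finally, $x_t$ is routed to its nearest point of $S^+_t$.

\begin{theorem}[Constant gaps]\label{thm:padded}
For every semi-metric space, every one-sided or two-sided generator, and every stopping time $1\le\tau\le n$, the padded sketch satisfies the following. All constants depend only on $\alpha$.
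\begin{enumerate}
\item[(i)] \emph{(Competitive ratio.)} $\E C^+_\tau=O(L(n))\,\E\,\OPT_\tau$.
\item[(ii)] \emph{(Gaps.)} The values of $\E K^+_\tau$ in the adaptive run and in the replay are within a constant factor of each other. The same holds for $\E C^+_\tau$.
\item[(iii)] \emph{(Space.)} For $\delta\in(0,1)$, with probability at least $1-2\delta$, at every time $t\le n$ it uses $O\bigl((K^+_t+\ln\frac1\delta)\log n\bigr)$ words.
\end{enumerate}
\end{theorem}

\subsection{Analysis}

The auxiliary copy is a run in the semi-metric $d/g$, and its size parameter is at most $n$. Apply Theorem~\ref{thm:bicriteria} with $\ell=1$ and Lemma~\ref{lem:routing} with $\gamma=1$. Since $gA_1(n)\le8$ and $B_1=68\alpha^3$, there are light variables $\widehat Z$ and $\widehat Y$ such that, for all $1\le t\le n$,
\begin{equation}\label{eq:aux}
g\widehat K_t\le68\alpha^3\,\OPT_t+g\widehat Z,\qquad\widehat Q_t\le2g\widehat K_t+2g\widehat Y .
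\end{equation}

\begin{claim}[The estimate]\label{clm:estimate}
For $1\le t\le n$, we have $\OPT_t\le H_t\le O\bigl(\OPT_t+g(\widehat Z+\widehat Y)\bigr)$.
\end{claim}

\begin{proof}
For the lower bound, apply $d(x_s,F)\le\alpha(d(x_s,\hat x_s)+d(\hat x_s,F))$ to the minimizer $F$ in the definition of $H_t$, and sum over $s$.

For the upper bound, take any finite nonempty $F\subseteq\Mm$. Move each $c\in F$ to a nearest point $c'\in\widehat S_t$, obtaining a set $F'$. Since $d(c,c')\le d(c,\hat x_s)$, we have $d(\hat x_s,c')\le2\alpha\,d(\hat x_s,c)$. Hence
\[
d(\hat x_s,F')\le2\alpha\,d(\hat x_s,F)\le2\alpha^2\bigl(d(\hat x_s,x_s)+d(x_s,F)\bigr).
\]
Summing and taking the infimum over $F$ gives $H_t\le3\alpha^3(\OPT_t+\widehat Q_t)$. Now use \eqref{eq:aux}.
\end{proof}

Let $D_{s,t}$ be the number of distinct locations among $x_{s+1},\dots,x_t$. With $\OPT_0=0$, define
\[
\Phi_t=\min_{0\le s\le t}\bigl(L\,\OPT_s+D_{s,t}\bigr).
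\]
This is a function of the stream alone, and $1\le\Phi_t\le L\,\OPT_t$ for $t\ge1$.

\begin{claim}[The count tracks $\Phi$]\label{clm:track}
There is a random variable $X\ge0$ with $\E X\le3$ such that $\Phi_t/2\le K^+_t\le O(\Phi_t+X)$ for all $1\le t\le n$.
\end{claim}

\begin{proof}
For the lower bound, let $s\le t$ be the last step at which the padding test fails, or $s=0$ if there is none. By Claim~\ref{clm:estimate}, $K^+_t\ge L\,\OPT_s$. Every location presented in steps $s+1,\dots,t$ belongs to $S^+_t$, so also $K^+_t\ge D_{s,t}$. Adding the two inequalities gives $2K^+_t\ge\Phi_t$.

For the upper bound, let $Z$ be the variable of Theorem~\ref{thm:bicriteria} for the main copy, and put $X=Z+\widehat Z+\widehat Y$. Fix $1\le s\le t$. At most $1+L\max_{u\le s}H_u$ facilities are added through the padding test by time $s$, because the test held just before the last such addition. All other facilities in $S^+_s$ belong to $S_s$, and $K_s\le\kappa(n)\OPT_s+Z$ by \eqref{eq:path}. Using Claim~\ref{clm:estimate}, $Lg\le1$ and $\kappa(n)=O(L)$, we obtain
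\[
K^+_s=O(L\,\OPT_s+X).
\]
This also holds for $s=0$. Since $K^+_t\le K^+_s+D_{s,t}$, choosing the $s$ that attains $\Phi_t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:padded}]
We always have $S_t\subseteq S^+_t$, so $Q^+_t\le Q_t$. By Lemma~\ref{lem:fair}, $\E Q^+_\tau\le\E K_\tau\le\E K^+_\tau$. Claim~\ref{clm:track} and $\Phi_\tau\ge1$ now show that both $\E K^+_\tau$ and $\E C^+_\tau$ are $\Theta(\E\Phi_\tau)$. Part (i) follows from $\Phi_\tau\le L\,\OPT_\tau$. The same argument applies to the replay, with the same random variable $\Phi_\tau$. This gives (ii).

For (iii), the algorithm stores $O(K^+_t+\widehat K_t)$ words. Lemma~\ref{lem:routing} for the main copy gives $\OPT_t\le K_t+Q_t\le3K^+_t+2Y$ with $Y$ light. By \eqref{eq:aux}, $\widehat K_t\le O(\log n)(K^+_t+Y)+\widehat Z$. Both $Y$ and $\widehat Z$ are at most $\ln(1/\delta)$ with probability at least $1-2\delta$.
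\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\paragraph{The constant in the total-cost gaps.}
On $N$-bounded streams, the expected costs of the adaptive run and of the replay both lie between $\E\,\OPT$ and $(2+o(1))L(N)\,\E\,\OPT$. Adaptivity can separate the two runs within this range, but to leading order it does not widen the range. In our attacks each run spends about half its cost on routing. A larger cost gap would require the favored run to open its centers after less routing.

\begin{openprob}
Determine the leading constants of the inflation and deflation gaps of the total cost. Theorem~\ref{thm:intro2} places them in $[1,2]$.
\end{openprob}

\paragraph{Small gaps without padding.}
The padded sketch makes its cost predictable by giving up the advantage of easy streams. It would be more useful to keep that advantage.

\begin{openprob}
Is there an algorithm with $\mathrm{poly}(k,\log n)$ space whose expected cost, on every adaptively generated stream, is within a constant factor of the expected cost of an oblivious \emph{Meyerson} replay of that stream?
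\end{openprob}

\end{document}
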